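# On the most favorable predictor geometry for high-dimensional robust regression

Claude

*Autonomous unpublished manuscript*

**Abstract** When $p/n$ has a finite non-zero limit, the risk of a robust regression estimator depends on the geometry of the predictors and not only on their covariance. We ask which geometry is best. For log-concave errors with finite Fisher information, we consider all estimators and all nearly orthogonal i.i.d predictors with identity covariance. The smallest risk is that of an optimally tuned ridge-regularized M-estimator with Gaussian predictors, and it can be reached only if the predictors lie near a sphere. The key is an inequality for Fisher information: $t\mapsto tI(\epsilon+\sqrt tZ)$ is concave whenever $\epsilon$ is log-concave and $Z$ is Gaussian. Neither log-concavity nor near-orthogonality can be dropped. With contaminated normal errors, predictors with two different lengths can beat the sphere by an arbitrarily large factor. With skewed log-concave errors, sparse predictors can beat Gaussian ones.

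**Keywords** High-dimensional inference · Robust regression · Elliptical distributions · Fisher information · Log-concavity

**Mathematics Subject Classification** Primary 62J05; Secondary 62F35 · 94A17

## 1 Introduction

Consider the linear model $Y_i=X_i'\beta_0+\epsilon_i$, with $X_i\in\mathbb R^p$, and the estimator

$$\widehat\beta=\operatorname{argmin}_{\beta\in\mathbb R^p}\frac1n\sum_{i=1}^n\rho_i(Y_i-X_i'\beta)+\frac\tau2\|\beta\|^2,\tag{1}$$

where the $\rho_i$'s are convex and $\tau>0$. El Karoui [9] studied (1) when $p/n\to\kappa\in(0,\infty)$ and $X_i=\lambda_i\mathcal X_i$, where $\mathcal X_i$ has independent standardized entries and $\mathbf E\lambda_i^2=1$. Under regularity conditions, if $\|\beta_0\|\to R$, the error $\|\widehat\beta-\beta_0\|$ has a limit $r$. Together with some $c\ge0$, it solves

$$\begin{cases}\mathbf E\big([\operatorname{prox}(c\lambda^2\rho)]'(W)\big)=1-\kappa+\tau c,\\[2pt] \kappa\,\mathbf E\big(\lambda^{-2}[W-\operatorname{prox}(c\lambda^2\rho)(W)]^2\big)+\tau^2R^2c^2=\kappa^2r^2.\end{cases}\tag{2}$$

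Here $W=\epsilon+r\lambda Z$ with $Z\sim\mathcal N(0,1)$, $\operatorname{prox}(c\rho)=(\mathrm{Id}+c\rho')^{-1}$, and the pair $(\rho,\lambda)$ is independent of $(\epsilon,Z)$. All these designs have the same covariance, yet $r$ depends on the law of $\lambda$. The interpretation in [9] is geometric. Gaussian predictors are nearly orthogonal and lie near a sphere, and ellipticity destroys the second property.

This shows that geometry matters, but not in which direction. Is the Gaussian risk a best case, or can a departure from the sphere help?

For Gaussian errors the answer is known. Mourtada [11] showed by Jensen's inequality that Gaussian predictors asymptotically minimize the minimax prediction risk among all i.i.d designs. For other errors the answer is less clear. A large $\lambda_i$ carries more signal, but it also inflates the Gaussian part of $W$, which hides the features of the error law that a good loss exploits.

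Earlier work on non-Gaussian errors holds the design fixed. For Gaussian predictors, the optimal loss was found in [4], and with a ridge penalty in [13]. Its Bayes optimality in log-concave problems was derived in [2], and the Bayes risk was computed rigorously in [3]. The risk under various non-Gaussian designs is described, rigorously or heuristically, in [1,15,16]. We are not aware of a result that orders the designs.

We show that the sphere is best for log-concave errors. The comparison covers all estimators, and predictors that need not be elliptical or have independent entries or concentrated quadratic forms. We also show that the conclusion can fail for other errors, and that the distribution-free statement of [11] does not extend to all log-concave errors.

## 2 Results

We prove four main results:

1. for log-concave errors, the sphere is the most favorable nearly orthogonal geometry, and no other distribution of lengths matches it;
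2. the Fisher information inequality behind this holds for every log-concave law;
3. for elliptical predictors, the optimal risk is then increasing in convex order, and for arbitrary errors two radii suffice to optimize the risk of (1);
4. Gaussian predictors can be beaten if either log-concavity or near-orthogonality fails.

### 2.1 Preliminaries and overview of technical assumptions

The pairs $(X_i,\epsilon_i)$ are i.i.d, $\epsilon_i$ is independent of $X_i$, its law does not depend on $n$, and $p/n\to\kappa\in(0,\infty)$. To model a diffuse signal, we fix $R>0$ and draw $\beta_0\sim\mathcal N(0,R^2\mathrm{Id}_p/p)$ independently of everything else. The *optimal risk* of a design is

$$\mathcal R_n=\inf\mathbf E\|\widetilde\beta-\beta_0\|^2,$$

where the infimum is over all estimators $\widetilde\beta$.

Call $f_t$ the density of $\epsilon+\sqrt tZ$, and let

$$\psi_t=-f_t'/f_t,\qquad I(t)=\int\psi_t^2f_t,\qquad \zeta(t)=tI(t).$$

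Our assumptions are the following.

- **E**: $\epsilon$ has a log-concave density $f$ with finite Fisher information $I(0)$.
- **G1**: $\mathbf E(X_1X_1')=\mathrm{Id}_p$, and $\|X_1\|^2/p$ is uniformly integrable.
- **G2** (near-orthogonality): $\max_{2\le j\le n}|X_1'X_j|/p\to0$ in probability.

We call the predictors *elliptical* if $X_i=\lambda_i\mathcal X_i$, where $\mathcal X_i\sim\mathcal N(0,\mathrm{Id}_p)$ and $\lambda_i>0$ is independent of $\mathcal X_i$, with a fixed law satisfying $\mathbf E\lambda^2=1$.

**Example** Assumption **E** holds for Gaussian, Laplace, logistic and Gumbel errors, and for Huber's least favorable laws. By a union bound, **G2** holds whenever $(X_1'X_2)^2/p$ is uniformly integrable. So **G1** and **G2** hold for elliptical predictors. They also hold whenever $\mathbf E(X_1X_1')=\mathrm{Id}_p$ and $\sup_{\|u\|=1}\mathbf E|u'X_1|^{2+\delta}$ stays bounded for some $\delta>0$.

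### 2.2 Results and proof strategy

#### 2.2.1 Optimality of the sphere

Under **E**, $\zeta$ is continuous and increases from 0 to 1. Hence there is a unique $r_*\in(0,R)$ such that

$$\zeta(r_*^2)=\kappa\,(1-r_*^2/R^2).\tag{3}$$

**Theorem 2.1** *Assume **E**, **G1** and **G2**. Then*

$$\liminf_{n\to\infty}\mathcal R_n\ge r_*^2 .$$

*If $\mathcal R_n\to r_*^2$, then $\|X_1\|^2/p\to1$ in $L_1$. For Gaussian predictors, $\mathcal R_n\to r_*^2$, and estimators of the form (1) come arbitrarily close to this value.*

#### 2.2.2 Organization of the proof and strategy

*First step.* We prove that $\zeta$ is concave ("Appendix 2"). Log-concavity gives a pointwise differential inequality for $\psi_t'$. After an integration by parts, $-\zeta''$ is the expectation of a non-negative multiple of this inequality plus a sum of squares.

*Second step.* We add one observation $(X,Y)$ to the sample ("Appendix 3"). Near-orthogonality forces the posterior law of $X'\beta_0$ to be almost Gaussian. If $T$ is its variance, which need not concentrate, we obtain

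$$\kappa(1-\mathcal R_n/R^2)\le\mathbf E\zeta(T)+\mathrm o(1),\qquad \mathbf ET=\mathcal R_n .$$

Jensen's inequality gives the lower bound, and its equality case forces the predictors onto the sphere.

*Third step.* For elliptical predictors, we construct losses $\rho_i$ that approach the corresponding bound ("Appendix 4"). The counterexamples are in "Appendix 5".

#### 2.2.3 An inequality for Fisher information

**Theorem 2.2** *If $\epsilon$ has a log-concave density, then $\zeta'>0$ and $\zeta''<0$ on $(0,\infty)$. In particular,*

$$tI''(t)<-2I'(t).$$

The constant 2 is sharp, as Gaussian errors show when $t\to\infty$. The inequalities for $I''$ that we know of are lower bounds, such as $I''\ge0$ in general [7] and $I''\ge2(I')^2/I$ under log-concavity [14].

Since $1-\zeta(t)=\mathbf E\operatorname{var}(Z\mid\sqrt tZ+\epsilon)$, the theorem also says that the minimum mean squared error for a Gaussian signal in log-concave noise is convex in the signal-to-noise ratio.

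#### 2.2.4 Elliptical predictors

For an arbitrary error law, let $\psi_t^+$ be the projection of $\psi_t$, in $L_2(f_t)$, onto the non-decreasing functions. Define

$$\zeta^+(t)=t\int(\psi_t^+)^2f_t,\qquad r(\lambda)=\inf\big\{r>0:\ \mathbf E\zeta^+(\lambda^2r^2)>\kappa(1-r^2/R^2)\big\}.$$

Under **E**, $\zeta^+=\zeta$ and $r(1)=r_*$.

**Theorem 2.3** *Suppose the predictors are elliptical.*

*(a) For any error law, every solution of (2) has $r\ge r(\lambda)$. Conversely, for each $r\in(r(\lambda),R)$ there are $\tau>0$ and convex Lipschitz losses $\rho_i$, depending on $i$ only through $\lambda_i$, such that $\|\widehat\beta-\beta_0\|\to r$ in probability whenever $\|\beta_0\|\to R$.*

*(b) For any error law, the infimum of $r(\lambda)$ over laws of $\lambda$ equals the infimum over laws with at most two values. The constant $\lambda=1$ is a minimizer for every $(\kappa,R)$ if and only if $\zeta^+$ is concave.*

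*(c) Under **E**, $\mathcal R_n\to r(\lambda)^2$. If $\lambda^2$ is smaller than $\tilde\lambda^2$ in convex order and their laws differ, then $r(\lambda)<r(\tilde\lambda)$.*

Part (a) addresses the optimization over $\rho_i$ and $\tau$ raised in [9, Sect. 2.3.4]. It combines the argument of [4,13] with the monotone projection of the score used in fixed dimension by Feng, Kao, Xu and Samworth [10].

#### 2.2.5 Geometries that beat the Gaussian design

**Theorem 2.4** *(a) Fix $\gamma\in(0,1)$ and $C>0$. There exist $\sigma,\kappa,R>0$ and a two-valued $\lambda$ such that, for errors with law $(1-\gamma)\mathcal N(0,\sigma^2)+\gamma\mathcal N(0,1+\sigma^2)$,*

$$\liminf\mathcal R_n(\text{Gaussian predictors})>C\,\limsup\mathcal R_n(\text{elliptical predictors}).$$

*(b) Let $f(x)=2e^x/(1+e^x)^3$, which satisfies **E**. There exist $\kappa$, $R$ and, along a sequence of dimensions, predictors with mean 0, covariance $\mathrm{Id}_p$ and $\|X_1\|^2=p$, such that $\lim\mathcal R_n<r_*^2$.*

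### 2.3 Discussion of assumptions and results

#### 2.3.1 General covariance and minimax risk

Suppose **E** holds, $\kappa<1$, and $\Sigma^{-1/2}X_i$ satisfies **G1** and **G2**, where $\Sigma=\mathbf E(X_1X_1')$. A minimax risk dominates every Bayes risk. Letting $R\to\infty$ in Theorem 2.1 therefore gives

$$\liminf_{n\to\infty}\ \inf_{\widetilde\beta}\ \sup_{\beta_0\in\mathbb R^p}\mathbf E\|\Sigma^{1/2}(\widetilde\beta-\beta_0)\|^2\ge\zeta^{-1}(\kappa).$$

The right-hand side is the optimal risk found in [4] for M-estimators with Gaussian predictors. It is thus a lower bound for every estimator and every such design. For $\mathcal N(0,\sigma^2)$ errors it equals $\sigma^2\kappa/(1-\kappa)$, as in [11].

#### 2.3.2 Why can other geometries help?

In Theorem 2.4(a), there are slightly too few clean observations to determine $\beta_0$. A few observations of high leverage, for which even the contaminating noise is small, supply the missing equations.

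In Theorem 2.4(b), an observation can be positively correlated with a few others. Skewed errors make such observations less redundant than their squared correlation suggests. We prove only that the gain is positive.

#### 2.3.3 Possible extensions

We leave two questions open. The first is whether **G2** can be removed for *symmetric* log-concave errors, since the mechanism of Theorem 2.4(b) then disappears. The second is whether $\zeta^+$ is concave for Cauchy or Student errors. By Theorem 2.3(b), this one-dimensional question decides whether the sphere is always the best elliptical geometry for (1) with those errors.

## 3 Conclusion

For log-concave errors, the effect of predictor geometry on the optimal risk has a definite sign. Among nearly orthogonal designs, the Gaussian risk is a best case, and any non-vanishing spread in the lengths of the predictors has a cost. With contaminated errors or sparse predictors, the Gaussian risk need not be a lower bound.

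## Appendix 1: Notations and technical elements

We write $|||M|||_2$ for the operator norm and $\|M\|_{\rm tr}$ for the trace norm. Norms of higher derivatives are Hilbert–Schmidt norms. The Cramér–Rao inequality and the decrease of Fisher information under convolution give

$$\frac t{t+\operatorname{var}(\epsilon)}\le\zeta(t)\le1,\qquad I(t)\le I(0).$$

Suppose an estimator satisfies $\|\widetilde\beta-\beta_0\|\to r$ in probability whenever $\|\beta_0\|\to R$. Projecting it onto the ball of radius $2R$ shows that $\limsup\mathcal R_n\le r^2$. In the elliptical case the estimator may use the $\lambda_i$'s, because they do not change the posterior of $\beta_0$.

We quote two results. Neither is used for Theorem 2.2 or for the first two assertions of Theorem 2.1.

### State evolution

Let the predictors be elliptical and the errors arbitrary. Let $\beta_0,\beta^0$ be deterministic, with $\|\beta_0\|\to R$, $\|\beta^0-\beta_0\|\to r_0>0$ and $\beta_0'(\beta_0-\beta^0)\to\ell$. Let $\Psi_k(z,\lambda)$ be Lipschitz in $z$, uniformly in $\lambda$, with $|\Psi_k|\le C_k\lambda$. It acts on vectors coordinatewise, with $\lambda_i$ in coordinate $i$.

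Call $\mathcal X$ the matrix with rows $\mathcal X_i'$, and set $y_i=Y_i/\lambda_i$ and $\Psi_{-1}=0$. Define

$$z^k=y-\mathcal X\beta^k+\frac p{n\kappa}\Psi_{k-1}(z^{k-1}),\qquad \beta^{k+1}=m_k\beta^k+\frac1{n\kappa}\mathcal X'\Psi_k(z^k).\tag{4}$$

Here $m_k=\mathbf E\,\partial_z\Psi_k(\epsilon/\lambda+Z_k,\lambda)/\kappa$, and $(Z_k)$ is a centered Gaussian sequence independent of $(\epsilon,\lambda)$. With $P_k=\Psi_k(\epsilon/\lambda+Z_k,\lambda)$, its covariance is defined recursively by $\mathbf EZ_0^2=r_0^2$, $\mathbf EZ_0Z_{k+1}=(1-m_k)\ell$ and

$$\mathbf EZ_{j+1}Z_{k+1}=(1-m_j)(1-m_k)R^2+\mathbf E(P_jP_k)/\kappa.$$

**Lemma A.1** ([5, Theorem 1]) *If all $\mathbf EP_k^2>0$, then, in probability,*

$$(\beta^j-\beta_0)'(\beta^k-\beta_0)\to\mathbf EZ_jZ_k,\qquad \Psi_j(z^j)'\Psi_k(z^k)/n\to\mathbf EP_jP_k.$$

To match the notation of [5], condition on the $(\epsilon_i,\lambda_i)$'s and take $A=\mathcal X/\sqrt n$, $g_k(v)_i=\Psi_k(\epsilon_i/\lambda_i+v_i,\lambda_i)$, $e_0=\sqrt n(\beta_0-\beta^0)$ and $e_{k+1}(u)=(1-m_k)\sqrt n\beta_0-u/\kappa$. The limits required there exist almost surely by the law of large numbers.

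We use the lemma as follows. Write $r_k^2=\mathbf EZ_k^2$, suppose $r_k=r$, and put $t=\lambda^2r^2$. Take

$$\Psi_k(z,\lambda)=a\lambda r^2\chi_\lambda(\lambda z),\qquad A=\mathbf E\,t\chi_\lambda'(\epsilon+\sqrt tZ),\qquad B=\mathbf E\,t\chi_\lambda^2(\epsilon+\sqrt tZ).$$

Then $m_k=aA/\kappa$ and

$$r_{k+1}^2=(1-aA/\kappa)^2R^2+a^2r^2B/\kappa.\tag{5}$$

In particular,

$$A=B=J\ \text{ and }\ a=a_0\triangleq\frac\kappa{J+\kappa r^2/R^2}\quad\Longrightarrow\quad r_{k+1}^2=a_0r^2.\tag{6}$$

### The posterior for Gaussian predictors

**Lemma A.2** ([3, Theorems 1 and 2]) *Let $X_i\sim\mathcal N(0,\mathrm{Id}_p)$. Suppose $\epsilon$ has all moments and is the sum of a non-degenerate Gaussian variable and an independent variable. Let $\beta$ be drawn from the posterior. For all but countably many $\kappa$, $|\beta'\beta_0|\to R^2-t$ in probability, where $t$ is a solution of $\zeta(t)=\kappa(1-t/R^2)$.*

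This equation is the fixed point equation of [3] for a Gaussian prior and additive noise. Since $\mathcal R_n=R^2-\mathbf E\beta'\beta_0$, the lemma gives $\liminf\mathcal R_n\ge t$.

## Appendix 2: Concavity of $\zeta$

Replacing $\epsilon$ by $\epsilon/\sqrt{t_0}$ turns $\zeta(t)$ into $\zeta(t_0t)$. So it is enough to prove Theorem 2.2 at $t=1$. We write

$$v=\psi_1,\qquad w=v',$$

and expectations are under $f_1$.

The law of $\epsilon$ given $\epsilon+Z=y$ is more log-concave than a standard Gaussian, so its central moments are bounded uniformly in $y$. Its cumulants of order 2, 3 and 4 are $1-w$, $-w'$ and $-w''$. Hence $w<1$, the functions $w,w',w''$ are bounded, and $v$ grows at most linearly. Similar bounds hold uniformly for $t$ near 1, and $f_t$ has exponential tails. This justifies differentiating under the integral sign. It also gives

$$\mathbf E(H'-vH)=0\tag{7}$$

for every polynomial $H$ in $(v,w,w')$.

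The heat equation $\partial_tf_t=f_t''/2$ gives $\partial_t\psi_t'=w''/2-w^2-vw'$ at $t=1$. Starting from $I(t)=\int\psi_t'f_t$ and using (7), we get the classical formulas

$$I'(1)=-\mathbf Ew^2,\qquad I''(1)=\mathbf E\big((w')^2+2w^3\big).$$

Therefore

$$\zeta'(1)=\mathbf E\,w(1-w),\qquad -\zeta''(1)=\mathbf E\big(2w^2(1-w)-(w')^2\big).\tag{8}$$

### A pointwise inequality

**Lemma A.3** *We have $w>0$ and*

$$\mathcal C\triangleq w''-\frac{(w')^2}w+2w(1-w)\ge0 .$$

*Proof* Write the two integration variables in $f_1(y+s)f_1(y-s)$ as $a+b$ and $a-b$. This gives

$$f_1(y+s)f_1(y-s)=\frac1\pi\iint f(a+b)f(a-b)\,e^{-(y-a)^2-(s-b)^2}\,da\,db .$$

Differentiating twice at $s=0$, we find

$$w(y)f_1(y)^2=\frac1\pi\int e^{-(y-a)^2}\nu(a)\,da,\qquad \nu(a)=\int f(a+b)f(a-b)(1-2b^2)e^{-b^2}db.$$

The function $b\mapsto f(a+b)f(a-b)$ is even, integrable and log-concave. It is therefore a mixture of indicators of intervals $[-c,c]$. Since

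$$\int_{-c}^c(1-2b^2)e^{-b^2}db=2ce^{-c^2}>0,$$

$\nu$ is non-negative, and positive in the interior of the support of $f$. So $w>0$.

Moreover, $e^{y^2}w(y)f_1(y)^2$ is the Laplace transform of a positive measure, and hence is log-convex. This means that $2+(\log w)''-2w\ge0$. Multiplying by $w$ gives the result. □

### Proof of Theorem 2.2

We look for a sum of squares modulo integration by parts, as is done for other derivatives of entropy in [7]. The additional ingredient is Lemma A.3. Let

$$H=(4w+v^2)w'-(1-w)(2w^2v+v^3).$$

Using $v'=w$, we compute

$$H'-vH=(4w+v^2)w''+4(w')^2-6w(1-w)vw'+(1-w)\big[v^4+2w^2v^2-3wv^2-2w^3\big],$$

$$(4w+v^2)\,\mathcal C=(4w+v^2)w''-4(w')^2-\frac{v^2(w')^2}w+(1-w)\big[8w^2+2wv^2\big].$$

Subtracting, we obtain

$$8\big[2w^2(1-w)-(w')^2\big]+(H'-vH)=(4w+v^2)\,\mathcal C+Q,\tag{9}$$

where

$$\begin{aligned}Q&=\frac{v^2(w')^2}w-6w(1-w)vw'+(1-w)\big[v^4+2w^2v^2-5wv^2+8w^2-2w^3\big]\\ &=\frac{\big[vw'-3w^2(1-w)\big]^2}w+(1-w)\Big[\big(v^2+w^2-\tfrac52w\big)^2+8w^2\big(w-\tfrac38\big)^2+\tfrac58w^2\Big].\end{aligned}$$

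Now take expectations in (9). By (7), (8), Lemma A.3 and $0<w<1$,

$$-\zeta''(1)\ge\tfrac5{64}\,\mathbf E\,w^2(1-w)>0.$$

Equation (8) also gives $\zeta'(1)>0$. □

## Appendix 3: Adding one observation

We assume **E**, **G1** and **G2** throughout this appendix.

### Gaussian marginals in nearly orthogonal directions

The next lemma is in the spirit of results on typical projections [8] and second order Poincaré inequalities [6]. It allows an arbitrary law for the direction.

**Lemma A.4** *Let $\xi\in\mathbb R^p$ be centered with covariance $\Gamma$, and suppose $\operatorname{var}F(\xi)\le R^2\,\mathbf E\|\nabla F(\xi)\|^2$ for all $C^1$ functions $F$. Let $x,\tilde x$ be i.i.d bounded random vectors, independent of $\xi$. Let $(h_x)$ be a measurable family of $C^2$ functions with $|h_x''|\le1$ and $h_x,h_x'$ uniformly bounded. If $|||M|||_2\le1$, then*

$$\mathbf E_x\Big|\mathbf E_\xi\big[x'M\xi\;h_x(x'\xi)\big]-x'M\Gamma x\;\mathbf E_\xi h_x'(x'\xi)\Big|\le R^3\sqrt{p\,\mathbf E|x'\tilde x|^3}.$$

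*Proof* Call $s_x$ the sign of the quantity inside the absolute value. Let

$$g_x(y)=s_x\big[h_x(y)-y\,\mathbf E_\xi h_x'(x'\xi)\big],\qquad F(\xi)=\mathbf E_x\big[x\,g_x(x'\xi)\big].$$

The left-hand side equals $\mathbf E\,F(\xi)'M\xi$. Since $\xi$ is centered and $\mathbf E\|\xi\|^2\le pR^2$, this is at most $R\sqrt p\,(\mathbf E\|F-\mathbf EF\|^2)^{1/2}$.

By construction $\mathbf E_\xi\, g_x'(x'\xi)=0$, so $\mathbf E\nabla F=0$. We can therefore apply the Poincaré inequality twice:

$$\mathbf E\|F-\mathbf EF\|^2\le R^4\,\mathbf E\|\nabla^2F\|^2=R^4\,\mathbf E\big[(x'\tilde x)^3g_x''(x'\xi)\,g_{\tilde x}''(\tilde x'\xi)\big]\le R^4\,\mathbf E|x'\tilde x|^3.$$

This proves the lemma. □

For a probability measure $\mu$, call $\psi_\mu=-(f*\mu)'/(f*\mu)$ and $I_\mu=\int\psi_\mu^2\,(f*\mu)\le I(0)$.

**Lemma A.5** *The map $\mu\mapsto I_\mu$ is continuous for weak convergence.*

*Proof* If $\mu_k\Rightarrow\mu$, then $g*\mu_k\to g*\mu$ in $L_1$ for every $g\in L_1$. Apply this to $f$, $f'$ and $(f')^2/f$. By the Cauchy–Schwarz inequality,

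$$\frac{(f'*\mu_k)^2}{f*\mu_k}\le\frac{(f')^2}f*\mu_k .$$

The limit of the right-hand side vanishes where $f*\mu$ does. Generalized dominated convergence, along almost everywhere convergent subsequences, gives the result. □

### An equation for the posterior covariance

Call $\mathcal D$ the sample, and $\mathcal D^+$ the sample with one more observation $(X,Y)$, whose error is $\epsilon$. Let

$$x=X/\sqrt p,\qquad \xi=\sqrt p\,\big(\beta_0-\mathbf E(\beta_0\mid\mathcal D)\big),\qquad \Gamma=\operatorname{cov}(\xi\mid\mathcal D),\qquad T=x'\Gamma x,$$

and $\bar\Gamma=\mathbf E\Gamma$. Define $\xi^+$ and $\bar\Gamma^+$ in the same way from $\mathcal D^+$. Then $\bar\Gamma^+\preceq\bar\Gamma$ and $\mathbf ET=\operatorname{trace}(\bar\Gamma)/p=\mathcal R_n$.

With $x_i=X_i/\sqrt p$, the posterior density of $b=\sqrt p\beta_0$ is proportional to

$$e^{-\|b\|^2/2R^2}\prod_if(Y_i-x_i'b).$$

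By the Brascamp–Lieb inequality, it satisfies the Poincaré inequality of Lemma A.4. In particular $\Gamma\preceq R^2\mathrm{Id}$. Log-concavity is used in a related way in the cavity argument of [12].

**Proposition A.6** *Uniformly over deterministic $M$ with $|||M|||_2\le1$,*

$$\frac\kappa p\operatorname{trace}\big[M(\mathrm{Id}-\bar\Gamma^+/R^2)\big]=\mathbf E\big[I(T)\,x'M\Gamma x\big]+\mathrm o(1).$$

*Proof* **a. An exact identity.** Integrate the vector field $M\xi^+$ by parts against the posterior given $\mathcal D^+$, and take expectations. By exchangeability of the observations,

$$\operatorname{trace}\big[M(\mathrm{Id}-\bar\Gamma^+/R^2)\big]=-(n+1)\,\mathbf E\big[\psi_0(\epsilon)\,x'M\xi^+\big].$$

We have $\xi^+=\xi-\mathbf E(\xi\mid\mathcal D^+)$, and $\psi_0(\epsilon)$ is centered and independent of $(x,\xi)$. So the right-hand side equals $(n+1)\mathbf E\big[\mathbf E(\psi_0(\epsilon)\mid\mathcal D^+)\,x'M\xi\big]$.

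Call $\mu$ the law of $x'\xi$ given $(\mathcal D,x)$. Since $\mathcal D^+$ is equivalent to $(\mathcal D,x,\epsilon+x'\xi)$, we have $\mathbf E(\psi_0(\epsilon)\mid\mathcal D^+)=\psi_\mu(\epsilon+x'\xi)$. Hence

$$\operatorname{trace}\big[M(\mathrm{Id}-\bar\Gamma^+/R^2)\big]=(n+1)\,\mathbf EU,\qquad U\triangleq\mathbf E\big[x'M\xi\;\psi_\mu(\epsilon+x'\xi)\,\big|\,\mathcal D,x\big].$$

It remains to show that $\mathbf E|U-I(T)x'M\Gamma x|\to0$. Note that

$$|U|\le R\sqrt{I(0)}\,\|x\|,\qquad |I(T)x'M\Gamma x|\le R^2I(0)\|x\|^2.$$

By **G1**, events of small probability therefore contribute little, uniformly in $M$.

**b. The law $\mu$ is nearly Gaussian.** Let $q_\eta(x)=P(|x'\tilde x|>\eta\mid x)$, where $\tilde x$ is an independent copy of $x$. Assumption **G2** says that $\mathbf E(1-q_\eta(x))^{n-1}\to1$, so $nq_\eta(x)\to0$ in probability. Choose $\eta_n\to0$ so slowly that $P(nq_{\eta_n}(x)\le\eta_n)\to1$.

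Fix $K$ and let $\mathcal E=\{\|x\|\le K,\ nq_{\eta_n}(x)\le\eta_n\}$. Then $\limsup P(\mathcal E^c)\le K^{-2}$. Since $p\,\mathbf E(x'\tilde x)^2=1$,

$$\theta_n\triangleq p\,\mathbf E\big(|x'\tilde x|^31_{\mathcal E}1_{\tilde{\mathcal E}}\big)\le\eta_n+K^6\eta_n\,p/n\to0 .$$

Apply Lemma A.4 given $\mathcal D$ to the vector $x1_{\mathcal E}$, with $M=\mathrm{Id}$ and the functions $\cos\omega y$ and $\sin\omega y$. The characteristic function of $\mu$ then satisfies

$$\mathbf E\,|\hat\mu'(\omega)+T\omega\hat\mu(\omega)|\,1_{\mathcal E}\le2\omega^2R^3\sqrt{\theta_n}.$$

Integrating this differential inequality gives $\mathbf E|\hat\mu(\omega)-e^{-T\omega^2/2}|1_{\mathcal E}\le|\omega|^3R^3\sqrt{\theta_n}$. The distance $d(\mu,\nu)=\int|\hat\mu-\hat\nu|e^{-\omega^2}d\omega$ metrizes weak convergence, and we have shown that

$$\mathbf E\,d\big(\mu,\mathcal N(0,T)\big)1_{\mathcal E}\to0.\tag{10}$$

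**c. Replacing the score.** Fix $\delta>0$. For each $t\in[0,K^2R^2]$, approximate $\psi_t$ in $L_2(f_t)$ by $\chi\in C_c^\infty$, so that the two inequalities

$$\int(\psi_\nu-\chi)^2(f*\nu)<\delta^2,\qquad \Big|\int\chi'\,(f*\nu)-I(t)\Big|<\delta\tag{11}$$

hold for $\nu=\mathcal N(0,t)$. The first integral equals $I_\nu-\int(2\chi'-\chi^2)(f*\nu)$. By Lemma A.5, (11) is thus an open condition on $(\nu,t)$. By compactness there are $\eta>0$ and a finite set of functions $\chi$, one of which satisfies (11) whenever $t\le K^2R^2$ and $d(\nu,\mathcal N(0,t))<\eta$.

On the event $\mathcal E\cap\{d(\mu,\mathcal N(0,T))<\eta\}$, take the first such $\chi$ for $(\mu,T)$ and set $h_x(y)=\mathbf E\chi(\epsilon+y)$. Set $h_x=0$ elsewhere. On this event, with $\mathbf E_\xi$ denoting expectation given $(\mathcal D,x)$,

$$\big|U-\mathbf E_\xi[x'M\xi\,h_x(x'\xi)]\big|\le KR\delta,\qquad |\mathbf E_\xi h_x'(x'\xi)-I(T)|\le\delta.$$

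The functions $h_x$ belong to a fixed finite set. Lemma A.4 therefore shows that this event contributes at most $(KR+K^2R^2)\delta+\mathrm O(\sqrt{\theta_n})$ to $\mathbf E|U-I(T)x'M\Gamma x|$. By (10), its complement has probability at most $K^{-2}+\mathrm o(1)$. We let $n\to\infty$, then $\delta\to0$, then $K\to\infty$. □

### Proof of Theorem 2.1

Proposition A.6 with $M=\mathrm{Id}$, Theorem 2.2 and Jensen's inequality give

$$\kappa\Big(1-\frac{\mathcal R_n}{R^2}\Big)\le\kappa\Big(1-\frac{\operatorname{trace}\bar\Gamma^+}{pR^2}\Big)=\mathbf E\zeta(T)+\mathrm o(1)\le\zeta(\mathcal R_n)+\mathrm o(1).\tag{12}$$

Comparing with (3), we get $\liminf\mathcal R_n\ge r_*^2$.

Suppose now that $\mathcal R_n\to r_*^2$. Both inequalities in (12) are then asymptotically equalities. The first gives $\|\bar\Gamma-\bar\Gamma^+\|_{\rm tr}=\mathrm o(p)$.

The second gives $\mathbf E|T-r_*^2|\to0$. Indeed, the gap between $\zeta$ and its tangent at $r_*^2$ is convex and vanishes only at $r_*^2$, so it grows at least linearly outside any neighborhood of that point.

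By **G1** and the boundedness and continuity of $I$, the right-hand side of Proposition A.6 is now $I(r_*^2)\operatorname{trace}(M\bar\Gamma)/p+\mathrm o(1)$. Equation (3) says that $I(r_*^2)+\kappa/R^2=\kappa/r_*^2$. Taking the supremum over $M$, we obtain $\|\bar\Gamma-r_*^2\mathrm{Id}\|_{\rm tr}=\mathrm o(p)$.

Finally, $\mathbf E(T\mid x)=x'\bar\Gamma x$, so

$$r_*^2\,\mathbf E\big|\|x\|^2-1\big|\le\frac1p\|\bar\Gamma-r_*^2\mathrm{Id}\|_{\rm tr}+\mathbf E|T-r_*^2|\to0 .$$

The assertion about Gaussian predictors is the case $\lambda=1$ of Theorem 2.3, which we prove next. □

## Appendix 4: Elliptical predictors

### On $\psi_t^+$ and $\zeta^+$

**Lemma A.7** *For any error law, $\psi_t^+$ is Lipschitz, $0\le t(\psi_t^+)'\le1$, and $t\int(\psi_t^+)'f_t=\zeta^+(t)$. Every non-decreasing Lipschitz $\chi$ satisfies*

$$t\int(2\chi'-\chi^2)f_t\le\zeta^+(t).\tag{13}$$

*The function $\zeta^+$ is positive, non-decreasing and left-continuous.*

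*Proof* We use the standard description of monotone projections by convex minorants; see [10]. The function $\psi_t^+$ is continuous, equals $\psi_t$ on a closed set, and is locally constant off that set. Since $1-t\psi_t'$ is a conditional variance of $Z$, we have $t\psi_t'\le1$, and the same bound follows for $\psi_t^+$.

Integration by parts gives $\int\chi'f_t=\int\chi\psi_tf_t$ for Lipschitz $\chi\in L_2(f_t)$. The stated identity and (13) are then the usual properties of a projection onto a convex cone.

Clipping $\psi_t^+$ shows that $\zeta^+(t)$ is the supremum of the left-hand side of (13) over bounded $\chi$. So $\zeta^+$ is positive and lower semicontinuous. Left-continuity will follow from monotonicity.

For monotonicity, let $\phi$ and $\bar\Phi$ be the Gaussian density and tail, and $g_\theta=\phi-\theta\bar\Phi$. The level sets of a monotone projection maximize the corresponding integrals. Hence, for $\theta>0$,

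$$\int(\psi_1^+-\theta)_+f_1=\sup_y\int_y^\infty(\psi_1-\theta)f_1=\sup_y\mathbf E\,g_\theta(y-\epsilon).\tag{14}$$

Since $g_\theta'(x)=(\theta-x)\phi(x)$, shrinking $y-\epsilon$ towards $\theta$ increases $g_\theta$. So (14) does not decrease when $\epsilon$ is replaced by $s\epsilon$ with $0<s<1$.

Integrating over $\theta>0$ gives half the second moment of the positive part of $\psi_1^+$. The negative part is treated by reflection. Since $\zeta^+(t)$ is the value of $\zeta^+(1)$ for $\epsilon/\sqrt t$, monotonicity follows. □

**Remark** The function $\zeta^+$ is not always concave. Let $\epsilon=\pm1$ with equal probabilities, and $s=t^{-1/2}$. For $s\epsilon$, the supremum in (14) lies between $\frac12g_\theta(\theta)$ and $\frac12g_\theta(\theta)+\frac12\min(\phi(s),\phi(\theta))$. So $\zeta^+(t)=\frac12+\mathrm o(t)$ as $t\to0$. On the other hand, (13) with linear $\chi$ gives $\zeta^+(t)\ge t/(1+t)$.

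### Proof of Theorem 2.3

**Part (a), lower bound.** A solution of (2) has $r>0$, since $r=0$ would force $c=0$ and then $\kappa=0$. Put $t=\lambda^2r^2$ and $\chi=(\mathrm{Id}-\operatorname{prox}(c\lambda^2\rho))/t$, which is non-decreasing and Lipschitz. By (13) and (2),

$$\mathbf E\zeta^+(\lambda^2r^2)\ge2(\kappa-\tau c)-\Big(\kappa-\frac{\tau^2c^2R^2}{\kappa r^2}\Big)\ge\kappa\Big(1-\frac{r^2}{R^2}\Big).$$

The last step minimizes over $\tau c$. Since $\zeta^+$ is non-decreasing, $r\ge r(\lambda)$.

**Part (a), choice of the losses.** Let $r(\lambda)<r<R$ and $J=\mathbf E\zeta^+(\lambda^2r^2)$. Then $J>\kappa(1-r^2/R^2)$, so the number $a_0$ in (6) is less than 1.

Let $\chi_\lambda$ be $\psi^+_{\lambda^2r^2}$ clipped at $\pm L$. As $L\to\infty$, both $A$ and $B$ increase to $J$. For large $L$, the right-hand side of (5) is therefore below $r^2$ at $a=a_0$, while it equals $R^2$ at $a=0$. Choose $a\in(0,a_0)$ at which it equals $r^2$, and call $\Psi$ the resulting function. Then

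$$0\le\partial_z\Psi\le a<1,\qquad m\triangleq aA/\kappa<1 .$$

Define $\varphi_i$, up to a constant, by

$$\varphi_i'\big(z-\Psi(z,\lambda_i)\big)=\Psi(z,\lambda_i).$$

It is convex, and $\varphi_i'$ is $a/(1-a)$-Lipschitz. We take $\rho_i(s)=\varphi_i(s/\lambda_i)$, which satisfies $|\rho_i'|\le r^2L$, and $\tau=\kappa(1-m)$.

**Part (a), risk of the estimator.** We approximate $\widehat\beta$ by the iteration (4), with $\Psi_k=\Psi$. The iteration is only a device for the proof, so we may start at $\beta^0=(1-r/R)\beta_0$. Then $r_k=r$ and $m_k=m$ for all $k$.

Let $\Delta_k=\mathbf E(Z_{k+1}-Z_k)^2$. For centered jointly Gaussian $N,\tilde N$ of equal variance, the Hermite expansion gives

$$\mathbf E\big(g(N)-g(\tilde N)\big)^2\le\mathbf Eg'(N)^2\;\mathbf E(N-\tilde N)^2.$$

We apply this given $(\epsilon,\lambda)$. Since $(\partial_z\Psi)^2\le\partial_z\Psi$,

$$\Delta_k=\mathbf E(P_k-P_{k-1})^2/\kappa\le m\Delta_{k-1},$$

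and so $\Delta_k\to0$.

By Lemma A.1, $y-\mathcal X\beta^k$ differs from $z^k-\Psi(z^k)$ by a vector of squared norm $n(\kappa\Delta_k+\mathrm o_P(1))$. Also, $|||\mathcal X|||_2/\sqrt n\to1+\sqrt\kappa$. Up to an error of norm $C\sqrt{\Delta_k}+\mathrm o_P(1)$, the gradient of the objective (1) at $\beta^k$ is therefore

$$-\frac1n\mathcal X'\Psi(z^k)+\tau\beta^k=\kappa(\beta^k-\beta^{k+1}).$$

This vector has norm $\kappa\sqrt{\Delta_k}+\mathrm o_P(1)$. By strong convexity, $\|\widehat\beta-\beta^k\|\le C'\sqrt{\Delta_k}+\mathrm o_P(1)$, with $C'$ independent of $k$. Letting $k\to\infty$ shows that $\|\widehat\beta-\beta_0\|\to r$.

**Part (b).** Every law on $(0,\infty)$ with mean 1 is a mixture of laws with mean 1 and at most two values. If $\mathbf E\zeta^+(\lambda^2r^2)>\kappa(1-r^2/R^2)$, the same inequality thus holds for one of these laws. This proves the first claim.

If $\zeta^+$ is concave, Jensen's inequality gives $r(\lambda)\ge r(1)$. Otherwise there are $t$ and a two-valued $\lambda$ with $\mathbf E\zeta^+(\lambda^2t)>\zeta^+(t)$. Choose $(\kappa,R)$ so that $\kappa(1-t/R^2)$ lies strictly between these two numbers. Lemma A.7 then gives $r(\lambda)^2<t\le r(1)^2$.

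**Part (c).** Under **E**, $\zeta^+=\zeta$, and part (a) gives $\limsup\mathcal R_n\le r(\lambda)^2$. In (12), apply Jensen's inequality conditionally on $\lambda$, using $\mathbf E(T\mid\lambda)=\lambda^2\mathcal R_n$. This yields

$$\kappa(1-\mathcal R_n/R^2)\le\mathbf E\zeta(\lambda^2\mathcal R_n)+\mathrm o(1),$$

so $\liminf\mathcal R_n\ge r(\lambda)^2$.

Finally, if $\lambda^2$ and $\tilde\lambda^2$ are as in the statement, strict concavity gives $\mathbf E\zeta(\lambda^2t)>\mathbf E\zeta(\tilde\lambda^2t)$ for every $t>0$. Hence $r(\lambda)<r(\tilde\lambda)$. □

## Appendix 5: Counterexamples

### Proof of Theorem 2.4(a)

Call $\zeta_\sigma$ the function $\zeta$ for these errors. Then $\zeta_\sigma(t)=\frac t{t+\sigma^2}\zeta_0(t+\sigma^2)$.

Let $g_1$ be $1-\gamma$ times the $\mathcal N(0,t)$ density, and $g_2$ be $\gamma$ times the $\mathcal N(0,1+t)$ density. Expanding the Fisher information of $g_1+g_2$ gives

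$$\zeta_0(t)=1-\gamma+\frac{\gamma t}{1+t}-\frac1{t(1+t)^2}\int y^2\frac{g_1g_2}{g_1+g_2}\,dy .$$

The subtracted term is at most $\int z^2\min(\phi(z),\sqrt t)\,dz$, which tends to 0 with $t$. For $t\le1$ it is at least $c_\gamma\sqrt t$ for some $c_\gamma>0$, as one sees by integrating over $|y|\le\sqrt t$. So $\zeta_0(0+)=1-\gamma$. Moreover, there is $t_1\in(0,1)$, depending only on $\gamma$, such that $\zeta_0\le1-\gamma$ on $(0,2t_1]$.

Let $\delta>0$ be small and $R^2=1/\delta$. We will take $\sigma^2\le\min(t_1,1-\gamma)$, and then choose

$$\kappa\in(1-\gamma+\delta,\ 1-\gamma+2\delta)$$

outside the countable set of Lemma A.2. In particular $\kappa<1$.

**Gaussian predictors.** For $t\le t_1$, we have $\zeta_\sigma(t)\le1-\gamma<\kappa(1-t/R^2)$. Lemma A.2 gives $\liminf\mathcal R_n\ge t_1$.

**Two radii.** Let $\lambda=\lambda_+$ with probability $q=8\delta/\gamma$, and $\lambda=\lambda_-$ otherwise. We take $\lambda_-^2\le1/2$, so that $\mathbf E\lambda^2=1$ forces $\lambda_+^2\ge1/(2q)$.

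Consider $r^2\in[32\delta/\gamma^2,R^2]$. Then $\lambda_+^2r^2\ge2/\gamma$. Since $\operatorname{var}(\epsilon)\le1$, we get $\zeta_\sigma(\lambda_+^2r^2)\ge1-\gamma/2$. Taking first $\lambda_-$ and then $\sigma$ small enough, we also have $\zeta_\sigma(\lambda_-^2r^2)\ge1-\gamma-\delta$ throughout this range. Therefore

$$J\triangleq\mathbf E\zeta_\sigma(\lambda^2r^2)\ge1-\gamma-\delta+q\gamma/2>\kappa+\delta .$$

Run (4) from $\beta^0=0$. At step $k$, take $\chi_\lambda\in C_c^\infty$ close to $\psi_t$ in $L_2(f_t)$, where $t=\lambda^2r_k^2$. Then $A$ and $B$ are close to $J$. By (5) and (6), we can arrange that $r_{k+1}^2\le r_k^2/(1+\delta)$ as long as $r_k^2\ge32\delta/\gamma^2$.

Hence $\limsup\mathcal R_n\le32\delta/\gamma^2$. Since $t_1$ does not depend on $\delta$, the result follows. □

### Proof of Theorem 2.4(b)

For this density, all the ratios $f^{(j)}/f$ are bounded. Also, $\psi_0(\epsilon)=3V-1$ with $V\sim\mathrm{Beta}(1,2)$, so $\mathbf E\psi_0(\epsilon)^3=1/5$. By continuity, we can fix $t_0>0$ such that $S\triangleq\int\psi_{t_0}^3f_{t_0}\ne0$.

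**Two correlated observations.** Let $b\sim\mathcal N(0,t\,\mathrm{Id}_d)$, let $U$ be an $N\times d$ matrix with unit rows, and let $\mathsf Y=Ub+(\epsilon_1,\dots,\epsilon_N)'$. Call $g$ the density of $\mathsf Y$, $h$ its entropy and $\mathcal I$ its Fisher information matrix.

Gaussian integration by parts gives $\mathbf E(b\mid\mathsf Y)=-tU'\nabla\log g(\mathsf Y)$. With de Bruijn's identity,

$$e_N\triangleq\frac1t\mathbf E\|\mathbf E(b\mid\mathsf Y)\|^2=t\operatorname{trace}(UU'\mathcal I)=2t\,\partial_th.$$

In particular $e_1=\zeta(t)$, and $0\le e_N\le\min(N,d)$.

For $N=2$, call $s$ the inner product of the two rows, and $i_t(s)$ the mutual information between $\mathsf Y_1$ and $\mathsf Y_2$. Then

$$G_t(s)\triangleq2e_1-e_2=2t\,\partial_ti_t(s).$$

We have $\partial_sg=t\,\partial_1\partial_2g$, so every derivative of $g$ in $(s,y)$ is bounded by a constant times $g$. In particular $\mathcal I$ is smooth in $s$. Since $\mathcal I_{12}=0$ at $s=0$, and $\mathcal I_{11}\ge I(t)$ with equality at $s=0$, we get $G_t(s)=\mathrm O(s^2)$.

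At $t=t_0$, write $\psi=\psi_{t_0}$. Uniformly on $\mathbb R^2$,

$$L\triangleq\frac g{f_{t_0}\otimes f_{t_0}}=1+st_0\,\psi\otimes\psi+\frac{s^2t_0^2}2(\psi^2-\psi')\otimes(\psi^2-\psi')+\mathrm O(s^3).$$

Integration by parts gives $\int\psi(\psi^2-\psi')f_{t_0}=S/2$. Expanding $L\log L-L+1$ to third order, we find

$$i_{t_0}(s)=\frac12\zeta(t_0)^2s^2+\Big(\frac18-\frac16\Big)t_0^3S^2s^3+\mathrm O(s^4).$$

The cubic coefficient is negative. For a large integer $k$, we therefore have

$$\int_0^{t_0}\big[k^2G_t(1/k)-2t\zeta(t)\zeta'(t)\big]\frac{dt}{2t}=k^2i_{t_0}(1/k)-\frac12\zeta(t_0)^2<0.$$

Fix such a $k$, and a $t$ at which the integrand is negative. Set $R^2=t$.

**The design.** Identify $\mathbb R^d$ with the vectors of $\mathbb R^{d+1}$ whose entries sum to 0. Let $u$ be the indicator of a uniformly chosen $k$-subset of $\{1,\dots,d+1\}$, centered and scaled to unit length. By symmetry, $\mathbf Eu=0$ and $\mathbf Euu'=\mathrm{Id}_d/d$.

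Let $\tilde u$ be an independent copy, and let $d\to\infty$.

- If the two subsets are disjoint, $u'\tilde u=\mathrm O(1/d)$.
- They share one point with probability $(1+\mathrm o(1))k^2/d$, and then $u'\tilde u\to1/k$.
- They share more points with probability $\mathrm O(d^{-2})$.

So $d\,\mathbf EG_t(u'\tilde u)\to k^2G_t(1/k)$, and we can fix $d$ such that

$$d\,\mathbf EG_t(u'\tilde u)<2t\zeta(t)\zeta'(t).\tag{15}$$

For $p$ a multiple of $d$, split the coordinates into $p/d$ blocks. Let $X_1$ equal $\sqrt p\,u$ on a uniformly chosen block and 0 elsewhere. Then $X_1$ has mean 0 and covariance $\mathrm{Id}_p$, and $\|X_1\|^2=p$.

**The risk.** The posterior factorizes over blocks, and the number $N$ of observations in a block is asymptotically Poisson with mean $d/\kappa$. Hence, as $\kappa\to\infty$,

$$1-\frac{\lim\mathcal R_n}{R^2}=\frac{\mathbf Ee_N}d=\frac{\zeta(t)}\kappa-\frac{d\,\mathbf EG_t(u'\tilde u)}{2\kappa^2}+\mathrm O(\kappa^{-3}).$$

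On the other hand, (3) gives

$$1-\frac{r_*^2}{R^2}=\frac{\zeta(t)}\kappa-\frac{t\zeta(t)\zeta'(t)}{\kappa^2}+\mathrm O(\kappa^{-3}).$$

By (15), $\lim\mathcal R_n<r_*^2$ for all large $\kappa$. □
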